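# Last exit times for empirical processes: relative error of the limit law and its range of validity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $N_\varepsilon$ be the last time at which the Glivenko–Cantelli statistic indexed by a class of functions is at least $\varepsilon$. For Donsker classes, $\varepsilon^2N_\varepsilon$ is known to converge in law to $M^2$, where $M$ is the supremum norm of a Kiefer–Müller process. For a countable, uniformly bounded, nondegenerate class with bracketing or uniform entropy $O(\delta^{-\alpha})$, $0<\alpha<2$, we prove that
$$\mathbb P(N_\varepsilon\ge n)=\mathbb P(M\ge\varepsilon\sqrt n)\,\{1+O(\varepsilon n^{\alpha/(2+\alpha)}+\varepsilon^3n)\}$$
whenever the error term is small. The limit law therefore gives the exact tail asymptotics for $n=o(\varepsilon^{-\min(3,\,1+2/\alpha)})$. The distribution function and the moments converge at the rate $\varepsilon^{(2-\alpha)/(2+\alpha)}$. Under the bracketing condition, neither this range nor this rate can be improved. The relative error bound extends to asymptotically linear estimators whose remainder satisfies an exponential inequality.

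**AMS Classification:** Primary 60F10; secondary 60F17, 62G20.

**Keywords:** Last exit time, Empirical process, Cramér-type moderate deviations, Berry–Esseen bound.

## 1 Introduction

A strongly consistent estimate makes only finitely many errors of size $\varepsilon$ or more. If $N_\varepsilon$ is the time of the last one, then $\mathbb P(N_\varepsilon\ge n)$ is the risk taken in trusting the estimate from the $n$-th observation onwards. This risk is usually meant to be small, so an approximation to it is useful only if its relative error is controlled. A limit theorem for $\varepsilon^2N_\varepsilon$ gives such control when $n\varepsilon^2$ stays bounded, and does not say how much further one may go.

Limit laws were obtained by [Stute, 1983] for M-estimates and by [Hjort and Fenstad, 1992] for, among others, the empirical distribution function. Our starting point is Proposition 2 of [Atlagh *et al.*], which states that $\varepsilon^2N_\varepsilon\to M^2$ in law for the Glivenko–Cantelli statistic over a Donsker class. [Grønneberg and Hjort, 2011] prove the corresponding theorem for Hadamard differentiable functionals. These limit theorems carry no rate.

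Rates can be sought through Gaussian approximation. The coupling of [Komlós *et al.*, 1975] handles the distribution function on the line, with logarithmic losses. For general classes there are the much slower couplings of [Berthet and Mason, 2006] and [Chernozhukov *et al.*, 2014]. Recently [Aronow and Lopatto, 2026], [Chernozhukov *et al.*, 2026] and [arXiv:2612.19649] found sharp Berry–Esseen bounds over rectangles for arbitrary correlation matrices. After discretization, such bounds should give the absolute error in Corollary 1 below up to logarithmic factors. However, an absolute error polynomial in $\varepsilon$ exceeds the tail itself once $n\varepsilon^2$ is a large multiple of $\log(1/\varepsilon)$. Further out, [Wu, 1994] gives logarithmic asymptotics for empirical processes. Cramér-type theorems for norms of sums, in narrower zones than the one obtained here, are due to [Bentkus and Račkauskas, 1990] and [Kuchibhotla *et al.*, 2021].

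We bound the relative error for uniformly bounded classes with entropy exponent $\alpha\in(0,2)$. The limit law is valid for $n=o(\varepsilon^{-3})$ when $\alpha\le1$, as for a single bounded function, and for $n=o(\varepsilon^{-1-2/\alpha})$ when $\alpha>1$. Both ranges are optimal under the bracketing condition. Some assumption beyond the Donsker property is needed, since we also show that bounded Donsker classes admit no common rate.

The proof uses Gaussian interpolation, logistic smoothing and an average over thresholds. These devices belong to the literature on rectangles (see also [arXiv:2612.26982]), and no priority is claimed for the smoothing estimates. The relative error comes from an entropy bound adapted to the tail and from a weighted differential inequality in the threshold.

Section 2 treats finite families, then classes of functions, and ends with the lower bounds. Section 3 applies the result to Sobolev classes and to asymptotically linear estimates.

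## 2 Tail of the last exit time for the functional Glivenko–Cantelli statistic

Let $X_1,X_2,\dots$ be i.i.d. with law $P$ and empirical measures $P_n$. For a class $\mathcal F$ of measurable functions, write $\|\cdot\|_{\mathcal F}$ for the supremum norm over $\mathcal F$, and set
$$N_\varepsilon:=\sup\{n\ge1:\|P_n-P\|_{\mathcal F}\ge\varepsilon\},\qquad \sup\emptyset:=0 .$$
The standard normal distribution function and density are $\Phi$ and $\varphi$. We use freely Gaussian isoperimetry and concentration, Dudley's entropy bound and Šidák's inequality; see [Ledoux and Talagrand, 1991] and [Bogachev, 1998].

We begin with a finite family. Let $|\cdot|$ be the maximum norm on $\mathbb R^p$. Let $S=\sum_i\xi_i$ be a finite sum of independent centered vectors with $|\xi_i|\le b:=1/100$. Let $G$ be centered Gaussian with the covariance $\Sigma$ of $S$, and let $\sigma\ge3$ satisfy $\max_a\operatorname{Var}G_a\le\sigma^2$. Denote by $\mathcal N(r)$ the least number of blocks in a partition of $\{1,\dots,p\}$ such that $\mathbb E(G_a-G_{a'})^2\le r^2$ within each block, and put
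$$R(\tau):=\inf_{r>0}\{\log\mathcal N(r)+\tau r^2\}.$$
Fix $1\le y\le\sigma^2$ and $\ell\ge2\log\sigma$, and define
$$\lambda:=8\ell/y,\qquad\omega(v):=e^{\lambda|v-y|}.$$

**Proposition 1** *There are absolute constants $c_0,C_0>0$ with the following property. Suppose that*
$$\kappa\ge\log p+\ell+\log^2\sigma+\lambda^2\sigma^2+\int_0^1R(\tau)\frac{d\tau}{\tau},\qquad\lambda\kappa\le c_0,\qquad\mu\ge e^{-\ell}.\tag{1}$$
*Let $\Gamma$ be a distribution function with Lipschitz derivative such that, on $\mathbb R$,*
$$|\mathbb P(\max_aG_a\le\cdot)-\Gamma|\le\kappa\mu\omega,\quad 1-\Gamma\le\sigma^2\mu\omega,\quad\Gamma'\le\mu\omega,\quad\Gamma''\le\kappa\mu\omega/y\ \text{ a.e.}\tag{2}$$
*Then $|\mathbb P(\max_aS_a\le v)-\Gamma(v)|\le C_0\kappa\mu\,\omega(v)$ for all $v$.*

No lower bound on the variances is assumed. For the proof, define
$$\Lambda(x):=\log\sum_ae^{x_a},\quad V:=\log(1+e^\Lambda),\quad q_a:=-\partial_ae^{-V}=e^{x_a-2V},\quad\rho:=\sum_aq_a .$$
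Then $\rho=\chi(\Lambda)$, where the logistic density $\chi$ satisfies $|\chi'(s)|\le\chi(s)\le e^{-|s|}$. Given a matrix $B$ and a standard normal vector $g$, put
$$u(x):=\mathbb Ee^{-V(x+Bg)},\qquad Q_a(x):=\mathbb Eq_a(x+Bg),\qquad Q:=\sum_aQ_a,$$
$$j_a:=\nabla\log Q_a,\qquad A_a:=-\nabla^2\log Q_a,\qquad\mathcal E(x;w):=\sum_aQ_a\{(j_a\cdot w)^2+A_a[w,w]\}.$$

**Lemma 1** *For all $x,z,w\in\mathbb R^p$ we have $A_a\ge0$, $|j_a\cdot z|\le3|z|$, and*
$$\mathcal E(x+z;w)\le e^{13|z|}\mathcal E(x;w),$$
$$|\nabla^3u(x)[z,w,w]|\le|z|\,\mathcal E(x;w),\qquad|\nabla^3Q(x)[z,w,w]|\le13|z|\,\mathcal E(x;w).$$

**Proof**

The function $\log q_a$ is 3-Lipschitz for $|\cdot|$, and hence so is $\log Q_a$. Let $\nu_a$ have density $q_a(x+Bg)/Q_a(x)$ with respect to the law of $g$, and put $H:=2\nabla^2V(x+Bg)$. Differentiation gives
$$A_a[w,w]=\mathbb E_{\nu_a}H[w,w]-\operatorname{Var}_{\nu_a}(w\cdot\nabla\log q_a).$$

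We use the variance formula of [Helffer and Sjöstrand, 1994] in variational form. If $\nu$ has a smooth Lebesgue density $e^{-\Psi}$ with $I\le\nabla^2\Psi\le CI$, and $f$ is smooth with bounded gradient, then
$$\operatorname{Var}_\nu f=\sup_h\mathbb E_\nu\{2\nabla f\cdot h-\nabla^2\Psi[h,h]-\|\nabla h\|_{HS}^2\},$$
where $h$ runs over smooth compactly supported vector fields. Here $\nabla^2\Psi=I+B^THB$, so
$$A_a[w,w]=\inf_h\mathbb E_{\nu_a}\{H[w-Bh,w-Bh]+|h|_2^2+\|\nabla h\|_{HS}^2\}.\tag{3}$$
Formulas of this kind for marginals go back to [Ball *et al.*, 2003].

Now $\nabla^2V[w,w]=\min_c\sum_{a=0}^pe^{x_a-V}(w_a-c)^2$, with $x_0=w_0=0$. Thus (3) gives $0\le A_a[w,w]\le2|w|^2$. A shift of $x$ by $z$ changes $H$ by a factor at most $e^{2|z|}$, and the density of $\nu_a$ by a factor at most $e^{6|z|}$. By (3) again, $|\partial_zA_a[w,w]|\le8|z|A_a[w,w]$. Also
$$|\partial_z(j_a\cdot w)^2|=2|j_a\cdot w|\,|A_a[z,w]|\le\sqrt2\,|z|\{(j_a\cdot w)^2+A_a[w,w]\}.$$
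Therefore the derivatives in direction $z$ of both functions $Q_a\{(j_a\cdot w)^2\pm A_a[w,w]\}$ are bounded in modulus by $13|z|Q_a\{(j_a\cdot w)^2+A_a[w,w]\}$. The function with the minus sign is $\nabla^2Q_a[w,w]$, and $\partial_zu=-\sum_az_aQ_a$. The three inequalities follow. ■

**Proof of Proposition 1**

In this proof $C$ denotes absolute constants. Let $\zeta$ be an independent logistic variable. Set
$$W_\tau:=\sqrt{1-\tau}\,S+\sqrt\tau\,G,\qquad F_\tau(v):=\mathbb Ee^{-V(W_\tau-v\mathbf 1)}=\mathbb P(\Lambda(W_\tau)+\zeta\le v),$$
$$d:=\sup_{0\le\tau\le1}\ \sup_v|F_\tau(v)-\Gamma(v)|/\omega(v)\le1.$$
Primes denote derivatives in $v$. Since $0\le\Lambda(x)-\max_ax_a\le\log p$ and $\mathbb P(\zeta>\ell)\le e^{-\ell}$,
$$F_\tau(v-\ell)-e^{-\ell}\le\mathbb P(\max_aW_{\tau,a}\le v)\le F_\tau(v+\ell+\log p)+e^{-\ell}.$$
For $\tau=1$, this and (1)–(2) give $|F_1-\Gamma|\le C\kappa\mu\omega$. For $\tau=0$, it reduces the proposition to the bound $d\le C\kappa\mu$.

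*Step 1: interpolation.* Fix $v$ and $\tau\in(0,1)$. Write $\sqrt\tau\,G=Bg$, $c=\sqrt{1-\tau}$, $Y=cS-v\mathbf 1$ and $\mathcal Lf=\operatorname{tr}(\Sigma\nabla^2f)$. With $(\xi_i')$ an independent copy of $(\xi_i)$, put
$$D:=\sum_i\mathbb E\,\mathcal E(Y;\xi_i'),\qquad\mathcal I:=\mathbb E\sum_a(Q_a\,j_a^T\Sigma j_a)(Y).$$
Then $D=2\mathcal I-\mathbb E\mathcal LQ(Y)$ and $F_\tau'(v)=\mathbb EQ(Y)$.

For $(f,K)=(u,1)$ or $(Q,13)$, we claim that
$$|\mathbb E\,S\cdot\nabla f(Y)-c\,\mathbb E\mathcal Lf(Y)|\le2Kbc^2D.\tag{4}$$
Indeed, with $Y^i=Y-c\xi_i$, the $i$-th term of the difference is
$$c\int_0^1\mathbb E\nabla^2f(Y^i+sc\xi_i)[\xi_i,\xi_i]\,ds-c\,\mathbb E\nabla^2f(Y)[\xi_i',\xi_i'].$$
It vanishes if both Hessians are evaluated at $Y^i$. By Lemma 1, these two replacements cost at most $\frac32Kbc^2e^{26b}\,\mathbb E\,\mathcal E(Y;\xi_i')$, which proves (4).

Gaussian integration by parts gives
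$$\partial_\tau F_\tau=-\frac1{2c}\mathbb E\,S\cdot\nabla u(Y)+\frac12\mathbb E\mathcal Lu(Y),$$
$$\mathbb E\,W_\tau\cdot\nabla\rho(W_\tau-v\mathbf 1)=c\,\mathbb E\,S\cdot\nabla Q(Y)+\tau\,\mathbb E\mathcal LQ(Y).$$
By (4), $|\partial_\tau F_\tau|\le bD$, and the second expression is within $26bD\le D/2$ of $\mathbb E\mathcal LQ(Y)$. Hence
$$D/2\le2\mathcal I-\mathbb E\,W_\tau\cdot\nabla\rho(W_\tau-v\mathbf 1).$$
Since $\Lambda-\log p\le x\cdot\nabla\Lambda\le\Lambda$, we have
$$|x\cdot\nabla\rho(x)|\le\rho\log(p/\rho)\le(\log p+\ell)\rho+e^{-\ell}.$$
Moreover $\mathbb E\,\mathbf 1\cdot\nabla\rho(W_\tau-v\mathbf 1)=-F_\tau''$. We conclude that
$$|\partial_\tau F_\tau|\le vF_\tau''+2\mathcal I+\kappa F_\tau'+\mu.\tag{5}$$

*Step 2: the term $\mathcal I$.* By Gaussian integration by parts, the mean of $\nu_a$ is $\bar g_a=B^Tj_a$. Thus $\tau\mathcal I=\mathbb E\sum_aQ_a|\bar g_a|_2^2$.

Take a partition realizing $\mathcal N(r)$. If $a,a'$ lie in one block, then $\nu_{a'}$ is an exponential tilt of $\nu_a$ by a linear form of norm at most $\sqrt\tau\,r$. The intermediate tilts have log-concave densities with respect to the law of $g$, so their covariances are at most $I$ by [Brascamp and Lieb, 1976]. Hence $|\bar g_a-\bar g_{a'}|_2\le\sqrt\tau\,r$.

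For a block $J$, let $Q_J=\sum_{a\in J}Q_a$. The mixture $\sum_{a\in J}Q_a\nu_a/Q_J$ has density at most $1/Q_J$ with respect to the law of $g$. Jensen's inequality, applied to exponentials of linear forms, shows that its mean has squared norm at most $2\log(1/Q_J)$. Therefore
$$\sum_{a\in J}Q_a|\bar g_a|_2^2\le Q_J\{2\log(1/Q_J)+\tau r^2\}.$$
Since $\sum_JQ_J\log(1/Q_J)\le Q\log(\mathcal N(r)/Q)$, optimization in $r$ yields
$$\tau\mathcal I\le2R(\tau)F_\tau'+2\,\mathbb E\,[Q\log(1/Q)](Y).\tag{6}$$

Jensen's inequality would be too crude for the last term in the tail, so we estimate $\mathbb E\sqrt{Q(Y)}$ instead. Given $S$, the variable $\Lambda_\tau:=\Lambda(W_\tau)$ is a $\sqrt\tau\sigma$-Lipschitz function of $g$. Let $\bar\Lambda$ be its conditional mean. As $4\lambda\le1$ for small $c_0$, Gaussian concentration gives
$$Q(Y)\le\mathbb E[e^{-4\lambda|\Lambda_\tau-v|}\mid S]\le2e^{8\lambda^2\tau\sigma^2}e^{-4\lambda|\bar\Lambda-v|}.$$
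In the other direction, by Jensen's inequality,
$$\mathbb E[e^{-2\lambda|\Lambda_\tau+\zeta-v|}\mid S]\ge e^{-2\lambda(|\bar\Lambda-v|+\sqrt\tau\sigma+2)}.$$
Combining the two and using (2), we get
$$\mathbb E\sqrt{Q(Y)}\le Ce^{5\lambda^2\tau\sigma^2}\int_0^\infty2\lambda e^{-2\lambda s}\{1-F_\tau(v-s)\}\,ds\le Ce^{5\lambda^2\tau\sigma^2}(\sigma^2\mu+d)\,\omega(v).$$

Now use $Q\log(1/Q)\le AQ+e^{-A/2}\sqrt Q$ in (6), with $A=10\lambda^2\tau\sigma^2+4\log\sigma$. For $\tau<\sigma^{-2}$, use instead $\mathcal I\le9\sigma^2F_\tau'$, which follows from Lemma 1. Then (5) becomes
$$|\partial_\tau F_\tau|\le vF_\tau''+K(\tau)\{F_\tau'+(\mu+d\sigma^{-2})\omega\}.\tag{7}$$
Here $K(\tau)=C\{\kappa+(R(\tau)+\log\sigma)/\tau\}$ for $\tau\ge\sigma^{-2}$, and $K(\tau)=C(\kappa+\sigma^2)$ otherwise. By (1), $\int_0^1K\le C\kappa$.

*Step 3: a constant coefficient.* For $v\in[y/2,2y]$, multiply the nonnegative right side of (7) by $2y/v\in[1,4]$. For other $v$, put $s=|v-y|/y\ge1/2$. Then $|F_\tau''|\le1$ and
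$$|v-2y|\le y(1+s)\le e^{8\ell s-\ell}\le\mu\omega(v).$$
So (7) holds for every $v$ with $2y$ in place of the coefficient $v$, after $K$ is multiplied by 4.

Let $h=A_0\kappa$, where the absolute constant $A_0\ge1$ is chosen below, and take $c_0\le1/(400A_0)$. Then $\lambda h\le1$ and $h\le\sigma^2$. The average $\tilde F_\tau(v):=h^{-1}\int_v^{v+h}F_\tau$ satisfies $\tilde F_\tau'\le C(\mu+d/h)\omega$. Consequently
$$|\partial_\tau\tilde F_\tau|\le2y\tilde F_\tau''+CK(\tau)(\mu+d/h)\,\omega,\tag{8}$$
with $C$ independent of $A_0$.

*Step 4: integration of (8).* We use one positive kernel and one signed kernel:
$$k_+(z)=\tfrac12e^{-|z|},\qquad w_+(z)=\tfrac12(1+|z|)e^{-|z|},$$
$$k_-(z)=(\tfrac32-|z|)e^{-|z|},\qquad w_-(z)=(\tfrac12+\tfrac12|z|+z^2)e^{-|z|}.$$
One checks that $\int k_\pm=1$, $|k_\pm|\le3w_\pm$ and $w_\pm'=\mp zk_\pm$. Integration by parts gives
$$\frac d{ds}\int f(v+sz)k_\pm(z)\,dz=\pm s\int f''(v+sz)w_\pm(z)\,dz.\tag{9}$$

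Fix $v$ and $\tau_0$. For $\tau\in[\tau_0,1]$ put
$$s(\tau)=\sqrt{12y(\tau-\tau_0)},\qquad J_\pm(\tau):=\int\tilde F_\tau(v+s(\tau)z)k_\pm(z)\,dz.$$
Since $\lambda^2s(\tau)^2\le96\ell\lambda\le1/4$, we have $\omega(v+s(\tau)z)\le\omega(v)e^{|z|/2}$. By (8) and (9),
$$\pm\frac{dJ_\pm}{d\tau}\ge3\int(2y\tilde F_\tau''-|\partial_\tau\tilde F_\tau|)(v+s(\tau)z)\,w_\pm(z)\,dz\ge-CK(\tau)(\mu+d/h)\,\omega(v).$$

At the left endpoint, $J_\pm(\tau_0)=\tilde F_{\tau_0}(v)$. At the right endpoint, $|\tilde F_1-\Gamma|\le Ch\mu\omega$, while (9) and the upper bound on $\Gamma''$ give
$$\pm\Big\{\int\Gamma(v+s(1)z)k_\pm(z)\,dz-\Gamma(v)\Big\}\le C\kappa\mu\,\omega(v).$$
The two signs together show that $|\tilde F_{\tau_0}-\Gamma|\le C(h\mu+\kappa d/h)\omega$. Finally $\tilde F_\tau(v-h)\le F_\tau(v)\le\tilde F_\tau(v)$, so
$$d\le C(A_0\kappa\mu+d/A_0),$$
with $C$ independent of $A_0$. The choice $A_0=2C$ completes the proof. ■

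We now pass to classes of functions, under the following assumptions.

**H1:** $\mathcal F$ is countable and uniformly bounded, and some $f_0\in\mathcal F$ has variance $\sigma_0^2>0$.

**H2:** There are $\alpha\in(0,2)$ and $A<\infty$ such that one of the following holds for all $\delta\in(0,1]$:
$$\log N_{[\,]}(\delta,\mathcal F,L^2(P))\le A\delta^{-\alpha},\qquad\text{or}\qquad\sup_{P'}\log N(\delta,\mathcal F,L^2(P'))\le A\delta^{-\alpha}.$$

Here $N_{[\,]}$ and $N$ are the bracketing and covering numbers, and $P'$ runs over all probability measures. Countability serves only to ensure measurability.

Let $Z$ be the Kiefer–Müller process, the centered Gaussian process with covariance $(s\wedge s')(Pff'-Pf\,Pf')$. Put
$$M:=\sup_{0\le s\le1}\|Z(s,\cdot)\|_{\mathcal F},\qquad\Delta(n,\varepsilon):=\varepsilon n^{\alpha/(2+\alpha)}+\varepsilon^3n.$$
From now on, constants may depend on $P$, $\mathcal F$ and $\alpha$. The main result is the following.

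**Proposition 2** *Under (H1) and (H2) there are $c,C>0$ such that, for all $\varepsilon>0$ and $n\ge1$ with $\Delta(n,\varepsilon)\le c$,*
$$\left|\frac{\mathbb P(N_\varepsilon\ge n)}{\mathbb P(M\ge\varepsilon\sqrt n)}-1\right|\le C\,\Delta(n,\varepsilon).$$

**Corollary 1** *Assume (H1) and (H2), and let $\varepsilon\to0$.*

(i) *The ratio above tends to 1 uniformly over any range $n=o(\varepsilon^{-\min(3,\,1+2/\alpha)})$.*

(ii) *For all $t>0$, $\ |\mathbb P(\varepsilon^2N_\varepsilon\ge t)-\mathbb P(M^2\ge t)|\le C\varepsilon^{(2-\alpha)/(2+\alpha)}e^{-ct}$.*

(iii) *For each $r>0$, $\ \mathbb E(\varepsilon^2N_\varepsilon)^r=\mathbb EM^{2r}+O(\varepsilon^{(2-\alpha)/(2+\alpha)})$.*

We first need some regularity of $\Gamma_0(x):=\mathbb P(M\le x)$.

**Lemma 2** *Under (H1) and (H2), $\Gamma_0$ is Lipschitz. For $x>0$ it satisfies $\Gamma_0(x)\le Ce^{-c/x^2}$ and $\Gamma_0'(x)\le Cx\{1-\Gamma_0(x)\}$. If $\alpha<1$, then also $\Gamma_0''\le C(1-\Gamma_0)$ in the sense of distributions.*

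**Proof**

The first inequality is the small ball estimate for the Brownian motion $Z(\cdot,f_0)$. By scaling, we may assume that all variances are at most 1.

The index set $[0,1]\times\mathcal F$ has entropy $O(\delta^{-\alpha})$ in the canonical metric. So the expected oscillation of $Z$ at distance $\delta$ is at most $C\delta^{1-\alpha/2}$. Choose $\delta$ so that this bound equals $x/4$. Šidák's inequality on a $\delta$-net then gives, for small $x$,
$$\Gamma_0(x)\ge\tfrac12(cx)^{\exp(C\delta^{-\alpha})},\qquad\text{hence}\qquad\log(1/\Gamma_0(x))\le\exp(Cx^{-2\alpha/(2-\alpha)}).\tag{10}$$

*Away from zero.* By [Ehrhard, 1983], $\psi:=\Phi^{-1}\circ\Gamma_0$ is concave on $(0,\infty)$. Also $\psi(x)\le x/\sigma_0$. We have
$$\Gamma_0'/(1-\Gamma_0)\le\psi'(1+\psi_+),\qquad\Gamma_0''\le-\psi\,\varphi(\psi)\,\psi'^2.$$
The last expression is nonpositive beyond the median. This proves both derivative bounds on every half-line $[x_1,\infty)$ with $x_1>0$. When $x$ is at least twice the median of $M$, concavity gives $\psi'(x)\le2\psi(x)/x$, and so
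$$\Gamma_0'(x)/\{1-\Gamma_0(x)\}\le2\sigma_0^{-1}(1+x/\sigma_0).\tag{11}$$

*The second derivative near zero.* Log-concavity of $\Gamma_0$ gives
$$\Gamma_0''\le\Gamma_0(x)\{2x^{-1}\log(1/\Gamma_0(x/2))\}^2.$$
If $\alpha<1$, then $2\alpha/(2-\alpha)<2$, and this is bounded by (10) and the small ball estimate.

*The density near zero.* Let $M'$ be the supremum of countably many centered, jointly Gaussian variables $G_a$ with standard deviations $s_a\in[\delta,1]$, where $\delta\le x\le1$. We claim that, for $0<u\le x$,
$$\mathbb P(x<M'\le x+u)\le9u\delta^{-2}\,\mathbb P(x<M'\le2x).\tag{12}$$
It suffices to treat finite families and $u\le\delta^2/2$. We argue as in [Chernozhukov *et al.*, 2015]. Put $Y_a=(G_a-x)/s_a$, and among variables with correlation 1 keep only the largest. Then $\max_aY_a$ has density
$$\sum_a\varphi(z+x/s_a)\,\mathbb P(Y_{a'}\le z\text{ for all }a'\mid Y_a=z).$$
The conditional probabilities are nondecreasing in $z$, because correlations are at most 1. Hence the density at any point of $[0,\delta/2]$ is at most $e^{3/2}$ times its value at any point of $[\delta/2,\delta]$. This yields
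$$\mathbb P(0<\max_aY_a\le u/\delta)\le9u\delta^{-2}\,\mathbb P(0<\max_aY_a\le\delta),$$
which implies (12).

Let $\delta_j=2^{-j}x^{4/(2-\alpha)}$. Split the variables $\pm Z(s,f)$, with $s$ rational, according to their standard deviation. Group 0 has standard deviation at least $\delta_0$, and group $j\ge1$ has it in $[\delta_j,\delta_{j-1})$. Let $M_j$ be the supremum over group $j$.

For small $x$, group 0 contains $\pm Z(s,f_0)$ for $s\ge1/2$, so $\mathbb P(M_0\le2x)\le Ce^{-c/x^2}$. For $j\ge1$ we have $\mathbb EM_j\le Cx^2\le x/2$, so $\mathbb P(M_j>x)\le\exp(-c4^j/x^2)$. Summing (12) over the groups gives
$$\Gamma_0'(x)\le C\delta_0^{-2}e^{-c/x^2}\le Cx.\qquad■$$

**Proof of Proposition 2**

Rescale so that $|f-Pf|\le b$ on $\mathcal F$. Write $\Delta=\Delta(n,\varepsilon)$. For small $c$, the condition $\Delta\le c$ makes $\varepsilon$ small and gives $n\le\varepsilon^{-3}$. Set
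$$t=n\varepsilon^2,\quad y=n\varepsilon,\quad\ell_0=\log(1/\varepsilon),\quad n_0=\lceil(\varepsilon\ell_0)^{-2}\rceil,\quad U=n\sup_{m\ge n}\|P_m-P\|_{\mathcal F}.$$
Then $\{U>y\}\subset\{N_\varepsilon\ge n\}\subset\{U\ge y\}$.

*Small $n$.* Take $n=n_0$. On $\{U\le2y\}$, the walk $m(P_m-P)f_0$ stays in $[-4y,4y]$ for $n_0\le m\le2n_0$. This stretch contains at least $c\ell_0^2$ disjoint intervals of length $\lceil Cy^2\rceil$. For $C$ large, the central limit theorem shows that the increment over each interval exceeds $8y$ in modulus with probability at least $1/2$. Thus
$$\mathbb P(U\le2y)\le\varepsilon\qquad\text{for }n=n_0.\tag{13}$$
Also $\Gamma_0(\varepsilon\sqrt{n_0})\le\varepsilon$ by Lemma 2. By monotonicity, both probabilities in the proposition are $1-O(\varepsilon)$ for all $n\le n_0$, which settles this case.

*Choice of parameters.* Now let $n\ge n_0$, and put
$$\sigma=\sqrt n,\qquad\ell=C_1(t+\ell_0),\qquad\kappa=C_2(n^{\alpha/(2+\alpha)}+t),\qquad\delta=n^{-1/(2+\alpha)}.$$
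We choose $C_1$ large, then $C_2$ large, then $c$ small. Note that $\varepsilon\kappa=C_2\Delta$ and $\lambda=8C_1\varepsilon(1+\ell_0/t)$.

Let $\mathcal F_\delta\subset\mathcal F$ be a $\delta$-net in $L^2(P)$ with at most $\exp(C\delta^{-\alpha})$ elements. Let $S$ and $G$ have coordinates
$$\pm n(P_m-P)f\qquad\text{and}\qquad\pm\frac nmZ(m,f),\qquad n\le m\le n^3,\quad f\in\mathcal F_\delta .$$
The $i$-th summand of $S$ has coordinates $\pm(n/m)(f(X_i)-Pf)\mathbf 1_{i\le m}$, which are bounded by $b$.

By time inversion, $(n/m)Z(m,f)$ has the same law, as a process, as $\sqrt n\,Z(n/m,f)$. Therefore
$$R(\tau)\le C\inf_{\eta>0}(\eta^{-\alpha}+\tau n\eta^2)\le C(\tau n)^{\alpha/(2+\alpha)}.$$
Further, $\log p\le Cn^{\alpha/(2+\alpha)}$ and $\lambda^2\sigma^2\le CC_1^2(t+\ell_0^4)$. The first condition in (1) follows. Next,
$$\lambda\kappa=8C_1C_2(1+\ell_0/t)\Delta.$$
For $t\ge\ell_0$ this is at most $16C_1C_2c$. For $\ell_0^{-2}\le t\le\ell_0$ it is $O(\ell_0^4\varepsilon^{(2-\alpha)/(2+\alpha)})$. So $\lambda\kappa\le c_0$ in both cases.

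*Discretization.* Let $\mathcal D$ consist of the differences of elements of $\mathcal F$ with $L^2(P)$ norm at most $\delta$. Under (H2), the local maximal inequalities ([van der Vaart and Wellner, 1996], Lemma 3.4.2; [van der Vaart and Wellner, 2011], Theorem 2.1) give
$$m\,\mathbb E\|P_m-P\|_{\mathcal D}\le C(\sqrt m\,\delta^{1-\alpha/2}+\delta^{-\alpha}),\qquad\sqrt m\,\mathbb E\|P_m-P\|_{\mathcal F}\le C.$$
By Talagrand's inequality in the form of [Bousquet, 2002], and by the bounded differences inequality, each of the bounds
$$m\|P_m-P\|_{\mathcal D}\le C\{\delta\sqrt{m(\delta^{-\alpha}+u)}+\delta^{-\alpha}+u\},\qquad\sqrt m\,\|P_m-P\|_{\mathcal F}\le C(1+\sqrt u)\tag{14}$$
holds with probability at least $1-e^{-u}$. Take $u=\ell+2\log m$. Use the first bound for $n\le m\le n^3$ and the second for $m>n^3$. Since $n\delta^2=\delta^{-\alpha}=n^{\alpha/(2+\alpha)}$, we obtain
$$0\le U-\max_aS_a\le\kappa\quad\text{outside an event of probability }Ce^{-\ell}.\tag{15}$$

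The same statement holds for $G$ and $U^Z:=\sup_{s\ge n}(n/s)\|Z(s,\cdot)\|_{\mathcal F}$, which has the law of $\sqrt nM$. Indeed, the Gaussian form of (14) follows from Dudley's bound and concentration. Between integer times, $\sup_{m\le s\le m+1}\|Z(s,\cdot)-Z(m,\cdot)\|_{\mathcal F}$ has the law of $M$, and so exceeds $C(1+\sqrt u)$ with probability at most $e^{-u}$.

*The reference law.* Let $\Gamma_n(v)=\Gamma_0(v/\sqrt n)$ and $T=1-\Gamma_n(y)=\mathbb P(M\ge\varepsilon\sqrt n)$. By Lemma 2, $\Gamma_n'/(1-\Gamma_n)\le C\varepsilon$ on $(-\infty,4y]$. For $C_1$ large, it follows that
$$\varepsilon T\ge e^{-\ell},\qquad1-\Gamma_n\le T\omega,\qquad\Gamma_n'\le C\varepsilon T\omega.\tag{16}$$
The last inequality also holds beyond $4y$, because there $\varepsilon T\omega\ge1$.

Take $\Gamma(v)=\kappa^{-1}\int_v^{v+\kappa}\Gamma_n$ and $\mu=C_3\varepsilon T$, with $C_3$ large. The first three conditions in (2) follow from (16), from the Gaussian form of (15), and from $n\varepsilon\ge1$. For the fourth there are two cases.

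- If $\alpha<1$, Lemma 2 gives $\Gamma''\le CT\omega/n\le\mu\omega/y$.
- If $\alpha\ge1$, then $y\le n^{2/3}\le\kappa^2$, so $\Gamma''(v)\le\Gamma_n'(v+\kappa)/\kappa\le\kappa\mu\omega(v)/y$.

Proposition 1 therefore applies. Together with (15) and (16), it gives
$$|\mathbb P(U>v)-T|\le C\kappa\varepsilon T\le C\Delta T\qquad\text{for }|v-y|\le2\kappa.\tag{17}$$
This proves the proposition. ■

**Proof of Corollary 1**

Part (i) is immediate. For (ii), take $n=\lceil t/\varepsilon^2\rceil$, so that $\Delta\le C(1+t)\varepsilon^{(2-\alpha)/(2+\alpha)}$. By Lemma 2, replacing $t$ by $n\varepsilon^2$ changes $\mathbb P(M^2\ge t)$ by a factor $1+O(\varepsilon^2)$. Since $\mathbb P(M^2\ge t)\le Ce^{-ct}$, Proposition 2 gives (ii) for $t\le\ell_0^2$. For larger $t$, the second bound in (14) and a union bound give
$$\mathbb P(N_\varepsilon\ge n)\le C\varepsilon^{-2}e^{-ct}\le C\varepsilon e^{-ct/2}.$$
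The Gaussian tail obeys the same bound, so (ii) follows. Integration against $rt^{r-1}dt$ gives (iii). ■

The next statement shows the limits of what can be proved.

**Proposition 3**

(i) *Let $0<\alpha<2$, $2\le\beta<2+\alpha$ and $\beta\le1+2/\alpha$. There are $P$ and $\mathcal F$ satisfying (H1) and the bracketing form of (H2), and integers $n_j\to\infty$, such that with $\varepsilon_j=13n_j^{-1/\beta}$,*
$$\frac{\mathbb P(N_{\varepsilon_j}\ge n_j)}{\mathbb P(M\ge\varepsilon_j\sqrt{n_j})}\le1-c\,\varepsilon_jn_j^{\alpha/(2+\alpha)}.$$

(ii) *Let $\mathcal F$ consist of one bounded function with positive third central moment. If $K$ is large and $n=\lceil K\varepsilon^{-3}\rceil$, then the ratio in Proposition 2 has lower limit greater than 1 as $\varepsilon\to0$.*

(iii) *For every positive function $r(\varepsilon)\to0$ there is a Donsker class satisfying (H1) for which $\sup_t|\mathbb P(\varepsilon^2N_\varepsilon\ge t)-\mathbb P(M^2\ge t)|$ is not $O(r(\varepsilon))$.*

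Part (i) with $\beta=2$ shows that the rate in Corollary 1(ii) is optimal. The range in Corollary 1(i) is optimal by part (ii) when $\alpha\le1$, and by part (i) with $\beta=1+2/\alpha$ when $\alpha>1$. We do not claim that the term $\varepsilon^3n$ is optimal strictly inside this range.

**Proof**

(i) Let $X=(Y,e)$, where $Y$ is uniform on $[0,1]$ and $e$ is an independent symmetric sign. Given disjoint intervals $I_i$ of lengths $p_i$, let $\mathcal F$ consist of the finite sums $e\sum_is_i\mathbf 1_{I_i}(Y)$ with $s_i\in\{-1,0,1\}$. Then
$$\|Z(s,\cdot)\|_{\mathcal F}=\sum_i\sqrt{p_i}\,|B_i(s)|$$
for independent Brownian motions $B_i$.

Start with one interval of length $1/4$. At stage $j$, add $k_j=\lceil n_j^{\alpha/(2+\alpha)}\rceil$ intervals of length $a^2/n_j$, where $a$ is a small absolute constant. Put
$$\delta_j^2=a^2k_j/n_j,\qquad\gamma_j=ak_j/\sqrt{n_j}.$$
We let $n_j$ grow so fast that $\delta_1^2\le1/4$, $\delta_{j+1}^2\le\delta_j^2/2$, $k_{j+1}\ge2k_j$ and $\gamma_j\le2^{-j}$. Fixing the $s_i$ up to stage $j$ gives at most $e^{Ck_j}$ brackets of size at most $4\delta_{j+1}$. Since $k_j\le C\delta_j^{-\alpha}$, (H2) holds.

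Fix the stages before $j$, and mark with a minus sign the quantities belonging to that finite class. Drop the index $j$, and put $x=\varepsilon\sqrt n\ge13$. Then $\gamma x=ak\varepsilon$ and $k\varepsilon\le26$. Also $\mathbb EM^-\le3$, so the median of $M^-$ is at most 6. Hence $\mathbb P(M^-\ge x)=\Phi(-z)$ with $z\ge x/2$.

A Cameron–Martin shift of norm $\gamma/2$ changes $\|Z(s,\cdot)\|_{\mathcal F^-}$ by at most $\gamma\sqrt s/2$. By isoperimetry, the event
$$\{\|Z(s,\cdot)\|_{\mathcal F^-}+\gamma\sqrt s/2\ge x\ \text{ for some }s\le1\},$$
which contains $\{M^-\ge x\}$, has probability at least $\Phi(-z+\gamma/2)\ge(1+\gamma z/2)\Phi(-z)$. The first such $s$ is independent of stage $j$. At that time, stage $j$ contributes $\gamma\sqrt s$ times an average of $k$ independent absolute standard normal variables. For large $k$, this average exceeds $1/2$ with probability at least $1/2$. Thus
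$$\mathbb P(M\ge x)\ge(1+ak\varepsilon/8)\,\mathbb P(M^-\ge x).\tag{18}$$

On the empirical side, $\|P_m-P\|_{\mathcal F}$ exceeds $\|P_m-P\|_{\mathcal F^-}$ by at most the empirical mass of the stages from $j$ onwards. This mass is a reverse martingale with mean at most $2\delta^2$. By Doob's inequality, it exceeds $8\delta^2$ for some $m\ge n$ with probability at most
$$\exp\{-8n\delta^2+2(\mathrm e-1)n\delta^2\}\le\exp(-4a^2k).$$
Apply Proposition 2 to the finite class $\mathcal F^-$, with exponent $\alpha/2$ and level $\varepsilon-8\delta^2$. Because $\beta<2+\alpha$, we have $x^2=o(k)$ as $n\to\infty$, and so the relative error is $o(k\varepsilon)$. Hence
$$\mathbb P(N_\varepsilon\ge n)\le\{1+o(k\varepsilon)\}\,\mathbb P(M^-\ge x-8a\gamma)+\exp(-4a^2k).$$
By (11) with $\sigma_0=1/2$, and since $\mathbb P(M^-\ge x)\ge\exp(-Cx^2)$, the right side is at most
$$\{\exp(72a^2k\varepsilon)+o(k\varepsilon)\}\,\mathbb P(M^-\ge x).$$
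These estimates do not depend on the later stages. Comparison with (18) proves (i), for $a$ small and each $n_j$ large enough.

(ii) Let the function have variance $\sigma_0^2$ and third central moment $\mu_3>0$, and put $x=\varepsilon\sqrt n$. Cramér's theorem ([Petrov, 1975], Chapter VIII) gives
$$\mathbb P(N_\varepsilon\ge n)\ge\mathbb P((P_n-P)f\ge\varepsilon)\sim\Phi(-x/\sigma_0)\exp\{K\mu_3/(6\sigma_0^6)\}.$$
The reflection principle gives $\mathbb P(M\ge x)\le4\Phi(-x/\sigma_0)$, and (ii) follows.

(iii) Repeat the construction in (i) with $k_j=\lceil2^{-j}\sqrt{n_j}\rceil$ and $\varepsilon_j=13/\sqrt{n_j}$. The stages after $j$ contribute at most $\sum_{i>j}\gamma_i$ to $\sqrt m\,\mathbb E\|P_m-P\|_{\mathcal F}$, uniformly in $m$. So the empirical process is uniformly approximated by finite-dimensional ones, and $\mathcal F$ is Donsker. The argument of (i) gives an error at least $c2^{-j}$ at $t=13^2$. Choose $n_j$ so large that $r(\varepsilon_j)\le4^{-j}$. ■

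## 3 Last exit times for Sobolev classes and asymptotically linear estimates

Let $\mathcal F$ be the unit ball of $W_2^q([0,1]^d)$ with $q>d/2$, and let $P$ be a law on $[0,1]^d$ which is not a point mass. This ball is bounded and separable in the supremum norm, with entropy $O(\delta^{-d/q})$ by [Birman and Solomjak, 1967]. Proposition 2 applies to a countable dense subset, with $\alpha=d/q$. The limit law is thus reached at least at the rate $\varepsilon^{(2q-d)/(2q+d)}$. For $q\ge d$, it describes the tail throughout the range $n=o(\varepsilon^{-3})$. The rate is not claimed to be optimal for this particular class.

Next, let $\hat\theta_n$ estimate a parameter $\theta$ in a normed space, with measurable error $\|\hat\theta_n-\theta\|$. Let $\mathcal J$ be a class of influence functions, and write
$$\|\hat\theta_n-\theta\|=\|P_n-P\|_{\mathcal J}+r_n,\qquad\hat N_\varepsilon:=\sup\{n\ge1:\|\hat\theta_n-\theta\|\ge\varepsilon\}.$$
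The condition $r_n=o_P(n^{-1/2})$ does not control $\hat N_\varepsilon$. Indeed, adding a unit vector to $\hat\theta_n$ on independent events of probability $1/n$ preserves this condition and makes $\hat N_\varepsilon$ infinite for small $\varepsilon$. We assume instead:

**H3:** For some $K$, and all $n\ge1$ and $u\ge0$, $\ \mathbb P\{n|r_n|>K(n^{\alpha/(2+\alpha)}+u)\}\le Ke^{-u}$.

**Corollary 2** *Let $\mathcal J$ satisfy (H1) and (H2), and assume (H3) with the same $\alpha$. Then the conclusion of Proposition 2 holds for $\hat N_\varepsilon$, with $M$ defined from $\mathcal J$ and with constants depending also on $K$.*

**Proof**

Keep the notation of the proof of Proposition 2, and let $n\ge n_0$. Apply (H3) at each time $m\ge n$ with $u=\ell+2\log m$. After enlarging $C_2$, we get
$$\Big|n\sup_{m\ge n}\|\hat\theta_m-\theta\|-U\Big|\le\kappa$$
outside an event of probability $Ce^{-\ell}\le C\varepsilon T$. The claim follows from (17). For $n\le n_0$ it follows from (13) and monotonicity, since $\kappa\le y$. ■

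By the bounded differences inequality, (H3) holds whenever $|r_n|\le C\|P_n-P\|_{\mathcal G}^2$ for a countable, uniformly bounded class $\mathcal G$ with $\mathbb E\|P_n-P\|_{\mathcal G}=O(n^{-1/(2+\alpha)})$. The class $\mathcal G$ need not be Donsker.

For a Euclidean parameter with a bounded, nondegenerate influence function $J$, take for $\mathcal J$ the functions $\langle w,J\rangle$, with $w$ in a countable dense subset of the unit sphere. Then (H2) holds for every $\alpha\in(0,2)$. Taking $\alpha=1$, a quadratic remainder with $\mathbb E\|P_n-P\|_{\mathcal G}=O(n^{-1/3})$ is enough for the limit law to describe the tail for all $n=o(\varepsilon^{-3})$.

## References

[Aronow and Lopatto, 2026] P.M. Aronow and P. Lopatto. Optimal central limit theorem for bounded random variables in high dimensions. arXiv:2609.07067, 2026.

[arXiv:2612.19649] The optimal rate in the high-dimensional central limit theorem for rectangles. Preprint, 2026.

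[arXiv:2612.26982] Gaussian approximation for maxima under physical dependence. Preprint, 2026.

[Atlagh *et al.*] M. Atlagh, M. Broniatowski, and G. Celant. Last exit times for a class of asymptotically linear estimators.

[Ball *et al.*, 2003] K. Ball, F. Barthe, and A. Naor. Entropy jumps in the presence of a spectral gap. *Duke Math. J.*, 119, 2003.

[Bentkus and Račkauskas, 1990] V. Bentkus and A. Račkauskas. On probabilities of large deviations in Banach spaces. *Probab. Theory Related Fields*, 86, 1990.

[Berthet and Mason, 2006] P. Berthet and D.M. Mason. Revisiting two strong approximation results of Dudley and Philipp. arXiv:math/0612701, 2006.

[Birman and Solomjak, 1967] M.Š. Birman and M.Z. Solomjak. Piecewise polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik*, 73, 1967.

[Bogachev, 1998] V.I. Bogachev. *Gaussian Measures*. American Mathematical Society, 1998.

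[Bousquet, 2002] O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris*, 334, 2002.

[Brascamp and Lieb, 1976] H.J. Brascamp and E.H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 22, 1976.

[Chernozhukov *et al.*, 2014] V. Chernozhukov, D. Chetverikov, and K. Kato. Gaussian approximation of suprema of empirical processes. *Annals of Statistics*, 42, 2014.

[Chernozhukov *et al.*, 2015] V. Chernozhukov, D. Chetverikov, and K. Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields*, 162, 2015.

[Chernozhukov *et al.*, 2026] V. Chernozhukov, D. Chetverikov, K. Kato, and Y. Koike. Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474, 2026.

[Ehrhard, 1983] A. Ehrhard. Symétrisation dans l'espace de Gauss. *Math. Scand.*, 53, 1983.

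[Grønneberg and Hjort, 2011] S. Grønneberg and N.L. Hjort. On the errors committed by sequences of estimator functionals. *Math. Methods Statist.*, 20, 2011. Also arXiv:2602.23021.

[Helffer and Sjöstrand, 1994] B. Helffer and J. Sjöstrand. On the correlation for Kac-like models in the convex case. *J. Statist. Phys.*, 74, 1994.

[Hjort and Fenstad, 1992] N.L. Hjort and G. Fenstad. On the last time and the number of times an estimator is more than $\varepsilon$ from its target value. *Annals of Statistics*, 20, 1992.

[Komlós *et al.*, 1975] J. Komlós, P. Major, and G. Tusnády. An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete*, 32, 1975.

[Kuchibhotla *et al.*, 2021] A.K. Kuchibhotla, S. Mukherjee, and D. Banerjee. High-dimensional CLT: improvements, non-uniform extensions and large deviations. *Bernoulli*, 27, 2021.

[Ledoux and Talagrand, 1991] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

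[Petrov, 1975] V.V. Petrov. *Sums of Independent Random Variables*. Springer, 1975.

[Stute, 1983] W. Stute. Last passage times of M-estimators. *Scand. J. Statist.*, 10, 1983.

[van der Vaart and Wellner, 1996] A.W. van der Vaart and J.A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[van der Vaart and Wellner, 2011] A.W. van der Vaart and J.A. Wellner. A local maximal inequality under uniform entropy. *Electron. J. Statist.*, 5, 2011.

[Wu, 1994] L. Wu. Large deviations, moderate deviations and LIL for empirical processes. *Annals of Probability*, 22, 1994.
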